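# The Limits of In-context Adaptivity of Transformers under Noise Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the in-context adaptivity of a pretrained Transformer survives a change in the noise at test time. Ma, Wang and Samworth showed that a large Transformer pretrained on regression tasks of mixed smoothness attains the optimal rate at each smoothness level, even when the law of the regression function shifts. We prove that no pretraining prior on a Besov ball extends this guarantee to all noise levels. If the pretrained predictor is rate optimal on the hardest tasks, then multiplying the noise variance by a constant slows it to the rate of the hardest tasks on *every* easier task. The trade-off between that constant and the risk on hard tasks is determined up to a constant factor. When the smoothness exceeds half the dimension $d$, a predictor that is optimal uniformly over designs is defeated by a shift of arbitrarily small Kullback–Leibler divergence per example. Pretraining on finitely many noise levels does not prevent this. For the prior of Ma, Wang and Samworth we also find the exact threshold. Its critical variance ratio is strictly larger than one, by a margin of order $\sqrt d\,2^{-d/2}$ in high dimensions.

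## 1 Introduction

A Transformer pretrained on many regression tasks can predict on a new task from $n$ examples in its prompt, an ability called in-context learning (ICL). Ma, Wang and Samworth (2025) proved that this ability is adaptive and robust. Their pretraining prior mixes random regression functions of several smoothness levels. On test tasks of smoothness $\beta$, a sufficiently large and well-trained Transformer has excess risk $O(n^{-2\beta/(2\beta+d)})$, uniformly over a chi-squared ball of test distributions.

The test distributions in such a ball reweight the regression functions, but all have exactly the pretraining noise $N(0,\sigma^2)$. This may look like a technical restriction. The optimal rate does not depend on the noise variance, and a posterior for a fixed smoothness class keeps its rate when the noise is misspecified (Kleijn and van der Vaart, 2006). We show that adaptivity behaves differently.

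> **Informal theorem.** *Take any pretraining prior on a Besov ball for which the pretrained Transformer is rate optimal on that ball. Once the test noise variance exceeds a fixed multiple of the pretraining variance, the Transformer converges no faster on any smoother task than on the hardest ones. For mixtures of random Besov functions, adaptivity persists up to an explicit critical variance and fails beyond it.*

The general lower bound comes from convexity. The predictor targeted by pretraining is, at the design points, the gradient of a convex function of the responses. If it can learn hard tasks, this function must increase when a hard signal is added to the responses. Extra noise dominates a random hard signal in the convex order, so it produces at least the same increase. We show that this forces the gradient, which is the prediction error, to be large.

The exact threshold comes from the marginal likelihoods. A component of smoothness $\alpha<\beta$ pays for its complexity and gains from fitting the noise. On the log scale both effects have order $n^{d/(2\alpha+d)}$, so their constants decide which rate is attained. We compute the difference of these constants.

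### 1.1 Contributions

- Theorem 3.1 gives a trade-off valid for every prior on the Besov ball. To remain adaptive at variance $r\sigma^2$, the predictor must incur risk of order $(r/n)^{2\alpha/(2\alpha+d)}$ on some hard task, even when the variance is only $\sigma^2$. Proposition 3.3 attains this order.
- Corollary 3.2 shows that, for $\alpha>d/2$, arbitrarily small noise shifts defeat every prior that is rate optimal uniformly over designs. Proposition 3.4 extends this to pretraining on finitely many noise levels.
- Theorem 4.1 determines the rate for the prior of Ma et al. (2025) under simultaneous covariate shift, heteroscedasticity and non-Gaussian noise, away from a critical boundary. Below the threshold, it extends their guarantee to tasks outside the support of the pretraining prior.
- Corollary 4.2 and Proposition 4.3 describe the critical variance ratio, which tends to one exponentially fast in $d$. For large $d$ there is also a range of variances in which the risk alternates indefinitely between the fast and the slow rate.

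### 1.2 Related work

**In-context learning.** Minimax rates for in-context nonparametric regression are obtained by Kim et al. (2024), Ching et al. (2026) and Seo and Kim (2026), among others. The closest work is Ma et al. (2025), whose model, prior and learnability result we use. Wakayama and Suzuki (2026) give conditions under which the posterior quickly identifies the pretraining component that generated a prompt, and they also study input shift. For linear regression, Garg et al. (2022) test Transformers on noisy prompts, and Bai et al. (2023) construct Transformers that handle a mixture of noise levels. We know of no earlier result on how noise shift affects adaptation to smoothness in ICL.

**Misspecified posteriors and model selection.** Adaptive posteriors that tolerate misspecified noise are known when the prior penalises complexity heavily enough relative to the noise (Gao et al., 2020). Birgé and Massart (2007) showed that penalised least squares selects very large models once its penalty falls below a minimal level. Our threshold is a Bayesian counterpart of theirs, while Theorem 3.1 assumes nothing about the form of the prior. Grünwald and van Ommen (2017) demonstrated empirically that heteroscedastic noise can drive a Bayesian linear model towards excessive complexity. The example in Corollary 4.2(e) is modelled on their cluster of noiseless observations.

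**Techniques.** The representation of a posterior mean as a gradient is classical (Brown, 1971). Lemma D.2 is a version of the testing argument of Kleijn and van der Vaart (2006), and Proposition 3.3 uses complexity weights in the manner of Barron and Cover (1991). Lindeberg's method was applied to log partition functions by Carmona and Hu (2006) and Korada and Montanari (2011).

## 2 Problem set-up and reduction to the posterior regression function

Let $(\Psi_{\ell,\gamma})$ be the $S$-regular tensor product Cohen–Daubechies–Vial wavelet basis of $L^2([0,1]^d)$. The wavelets have levels $\ell\ge\ell_0$, and we count the scaling functions as level $\ell_0-1$. Fix $C_0>0$. For $\alpha\in(0,S)$, put $t_{\alpha,\ell}:=C_02^{-\ell(\alpha+d/2)}$ for $\ell\geq\ell_0$ and $t_{\alpha,\ell_0-1}:=C_02^{-\ell_0d/2}$, and define
$$
\mathcal G_\alpha:=\Bigl\{\sum_{\ell,\gamma}t_{\alpha,\ell}\,b_{\ell,\gamma}\Psi_{\ell,\gamma}:\ |b_{\ell,\gamma}|\le1\Bigr\}.
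$$
This is the class used by Ma et al. (2025). It is a ball for an equivalent norm on $B^\alpha_{\infty,\infty}$, it is convex and compact in the uniform norm, and $\mathcal G_\beta\subseteq\mathcal G_\alpha$ for $\beta>\alpha$. We write
$$
\omega_\alpha:=\frac d{2\alpha+d},\qquad \epsilon_\alpha:=n^{-\alpha/(2\alpha+d)},\qquad k_\alpha:=n\epsilon_\alpha^2=n^{\omega_\alpha},
$$
so that $\epsilon_\alpha^2$ is the optimal rate on $\mathcal G_\alpha$.

A *pretraining prior* $\pi$ is a distribution on some $\mathcal G_\alpha$. A pretraining task has a regression function drawn from $\pi$, covariates with a fixed positive density, and independent $N(0,\sigma^2)$ noise. Given examples $\mathcal D_n=(X_i,Y_i)_{i=1}^n$, the pretraining squared error is minimised by the *posterior regression function*
$$
g_\pi(x,\mathcal D_n):=\frac{\int h(x)\exp\{-\sum_i(Y_i-h(X_i))^2/(2\sigma^2)\}\,\mathrm d\pi(h)}{\int\exp\{-\sum_i(Y_i-h(X_i))^2/(2\sigma^2)\}\,\mathrm d\pi(h)}.
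$$
The excess pretraining risk of a predictor $\tilde f$ is $\mathcal E(\tilde f):=\mathbb E\{(\tilde f-g_\pi)^2(X,\mathcal D_n)\}$, where the query $X$ and the examples follow the pretraining law.

At test time, the examples and the query are independent draws from the model
$$
X\sim p,\qquad Y=g(X)+\sqrt{v(X)}\,\xi. \tag{1}
$$
The design density $p$ and the variance profile $v$ are bounded away from zero and infinity. The variable $\xi$ is independent of $X$ and sub-Gaussian, with mean zero, variance one and a Lebesgue density. We call $(p,v)$, together with the law of $\xi$, the *environment*. The excess risk on the task $g$ is
$$
\mathcal R(\tilde f;g,p,v):=\mathbb E\bigl[\{\tilde f(X,\mathcal D_n)-g(X)\}^2\bigr].
$$
The ICL excess risk of Ma et al. (2025) averages this quantity over a test distribution for $g$. Our upper and lower bounds on easy tasks hold for every $g\in\mathcal G_\beta$, and hence for every such average.

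**Proposition 2.1.** *Fix $n$, an environment and a prior $\pi$ on $\mathcal G_\alpha$, and let $R:=\sup_{g\in\mathcal G_\alpha}\|g\|_\infty$. For every $\eta>0$ there is $\epsilon>0$ with the following property. If $\tilde f$ takes values in $[-R,R]$, is independent of the test data, and satisfies $\mathcal E(\tilde f)\le\epsilon$, then*
$$
\sup_{g\in\mathcal G_\alpha}\bigl|\mathcal R(\tilde f;g,p,v)-\mathcal R(g_\pi;g,p,v)\bigr|\le\eta .
$$

Consider softmax Transformers with at least three blocks and ReLU, GELU or SiLU activation. Proposition 3.2 of Ma et al. (2025) states that, for each $n$ and $\epsilon$, the clipped empirical risk minimiser has $\mathcal E\le\epsilon$ once the widths, and then the number of pretraining tasks, are large enough. Taking $\eta=1/n$ therefore transfers the rates below from $g_\pi$ to pretrained Transformers, in the same regime as their main theorems. We state the results for $g_\pi$ and defer all proofs to the appendices.

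## 3 Lower bounds for arbitrary pretraining priors

Throughout this section, $0<\alpha<\beta<S$, $\omega:=\omega_\alpha$ and $\xi\sim N(0,1)$.

### 3.1 The trade-off between hard tasks and noise shift

Let $Q_0:=[0,1/2]\times[0,1]^{d-1}$. We raise the noise either on $Q_0$ or on the whole domain.

**Theorem 3.1.** *Let $Q\in\{Q_0,[0,1]^d\}$, and suppose that $p$ equals a constant $p_0$ on $Q$. For $r\ge2$, let $v_r$ equal $r\sigma^2$ on $Q$ and $\sigma^2$ elsewhere, and put*
$$
\rho^2:=p_0^{\,\omega}\,r^{1-\omega}\,\epsilon_\alpha^2 .
$$
*There are $c>0$, depending only on $\alpha,d,C_0,\sigma$ and the basis, and $n_0$, depending also on $\beta,p,r$, such that for all $n\ge n_0$ and every prior $\pi$ on $\mathcal G_\alpha$,*
$$
\sup_{g\in\mathcal G_\alpha}\mathcal R(g_\pi;g,p,\sigma^2)\le c\rho^2
\quad\Longrightarrow\quad
\inf_{g\in\mathcal G_\beta}\mathcal R(g_\pi;g,p,v_r)\ge c\,r^{-d/(2\alpha)}\rho^2 .
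$$

The prior may depend on $n$, and it need not be a mixture or have independent coefficients. Call a sequence of priors $(\pi_n)$ on $\mathcal G_\alpha$ *$A$-optimal for $p$* if
$$
\limsup_{n\to\infty}\ \epsilon_\alpha^{-2}\sup_{g\in\mathcal G_\alpha}\mathcal R(g_{\pi_n};g,p,\sigma^2)\le A.
$$
Say that it *collapses* in the environment $(p,v)$ if
$$
\liminf_{n\to\infty}\ \epsilon_\alpha^{-2}\inf_{g\in\mathcal G_\beta}\mathcal R(g_{\pi_n};g,p,v)>0 .
$$
After a collapse, the risk is polynomially larger than $\epsilon_\beta^2$ on every easy task, including $g=0$.

**Corollary 3.2.** *Let $A<\infty$.*

*(a) If $(\pi_n)$ is $A$-optimal for $p\equiv1$, then it collapses in the environment $(1,r\sigma^2)$ whenever $r\ge2$ and $cr^{1-\omega}>A$.*

*(b) Suppose that $\alpha>d/2$, and that $(\pi_n)$ is $A$-optimal for every design density that is constant on $Q_0$ and on its complement. Then for every $\delta\in(0,1)$ it collapses in some environment $(p,v)$ with $\sigma^2\le\int pv\le(1+\delta)\sigma^2$. Moreover, the law (1) of one example in this environment has Kullback–Leibler divergence at most $\delta$ relative to its law in the environment $(p,\sigma^2)$.*

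The hypothesis in (b) holds for the prior of Ma et al. (2025), with $\alpha$ the smallest smoothness level in the mixture; see the remark after Lemma D.2. The obstruction is specific to posterior means, since hold-out selection adapts without knowing the noise variance (Wegkamp, 2003).

The order $r^{1-\omega}\epsilon_\alpha^2$ in the hypothesis of Theorem 3.1, for $p\equiv1$, cannot be increased.

**Proposition 3.3.** *For $n\ge r\ge2$ there is a prior $\pi$ on $\mathcal G_\alpha$ such that, for every $p$ and every $v\le r\sigma^2$,*
$$
\sup_{g\in\mathcal G_a}\mathcal R(g_\pi;g,p,v)\le C(r/n)^{2a/(2a+d)}\qquad\text{for }a\in\{\alpha,\beta\}.
$$
*Here $C$ does not depend on $n,r,p$ or $v$.*

Thus adaptivity at variance $r\sigma^2$ is achievable. Its price is to perform on the hardest tasks as if the variance were always $r\sigma^2$.

### 3.2 Randomised noise levels

A natural remedy is to pretrain on several noise levels. Let $\Sigma\subseteq(0,\infty)$ be a finite set containing $\sigma$. Suppose that each pretraining task draws its noise standard deviation $s\in\Sigma$ with fixed positive probabilities. It then draws its regression function from a fixed prior $\pi^{(s)}$ on $\mathcal G_\alpha$. Write $g_\Sigma$ for the resulting posterior regression function.

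**Proposition 3.4.** *Suppose that $\pi^{(\sigma)}$ has support $\mathcal G_\alpha$. There is $\delta_0>0$, depending only on $\Sigma$, such that in every environment with $|\int pv-\sigma^2|\le\delta_0$,*
$$
\sup_{g\in\mathcal G_\alpha}\bigl|\mathcal R(g_\Sigma;g,p,v)-\mathcal R(g_{\pi^{(\sigma)}};g,p,v)\bigr|\le Ce^{-c'n}
$$
*for some $C,c'>0$ that do not depend on $n$.*

Hence Corollary 3.2(b) also holds for $g_\Sigma$, since both its hypothesis and its conclusion transfer. The proof of Proposition 2.1 applies unchanged, so the collapse extends to any bounded predictor with sufficiently small excess pretraining risk.

## 4 The exact threshold for random Besov functions

Let $q$ be a density on $[-1,1]$ that is bounded away from zero and infinity. Let $\pi_\alpha$ be the prior on $\mathcal G_\alpha$ under which the $b_{\ell,\gamma}$ are independent with density $q$. For a finite set $\mathcal A\subseteq(0,S)$ and positive weights $\lambda_\alpha$ summing to one, let
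$$
\pi:=\sum_{\alpha\in\mathcal A}\lambda_\alpha\pi_\alpha .
$$
This is the prior of Ma et al. (2025, Section 4.1), with identically distributed multipliers. In this section $p$ and $v$ are Lipschitz, and $\xi$ need not be Gaussian.

### 4.1 The rate in a general environment

For $N\sim N(0,1)$, $s>0$ and $r\ge0$, define
$$
\psi(s,r):=\mathbb E\log\int_{-1}^1e^{\sqrt{rs}\,Nu-su^2/2}\,q(u)\,\mathrm du,
$$
$$
F_\alpha(s,r):=(2^d-1)\,s^{-\omega_\alpha}\sum_{\ell\in\mathbb Z}2^{\ell d}\,\psi\bigl(2^{-\ell(2\alpha+d)}s,\,r\bigr).
$$
The function $\psi$ is the expected log marginal likelihood ratio of one coefficient, with signal-to-noise ratio $s$, fitted to noise whose variance is inflated by the factor $r$. The function $F_\alpha$ sums these contributions over all resolution levels. With $s_n:=nC_0^2/\sigma^2$, put
$$
\Delta_\alpha(n):=\int_{[0,1]^d}p(x)^{\omega_\alpha}F_\alpha\bigl(s_np(x),\,v(x)/\sigma^2\bigr)\,\mathrm dx .
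$$
The rate is set by the roughest component for which this quantity is positive.

**Theorem 4.1.** *Fix an environment, $\eta>0$ and $a,\beta\in\mathcal A$ with $a\le\beta$. There are $c,C,n_0>0$ such that the following statements hold for every $n\ge n_0$ at which $\Delta_\alpha(n)\le-\eta$ for all $\alpha\in\mathcal A$ with $\alpha<a$.*

*(a) If $a=\beta$, then $\mathcal R(g_\pi;g,p,v)\le C\epsilon_\beta^2$ for all $g\in\mathcal G_\beta$.*

*(b) If $a<\beta$ and $\Delta_a(n)\ge\eta$, then $c\epsilon_a^2\le\mathcal R(g_\pi;g,p,v)\le C\epsilon_a^2$ for all $g\in\mathcal G_\beta$.*

The law of the noise enters the criterion only through its variance.

### 4.2 The critical variance

By Lemma D.1, the equation $F_\alpha(s,r)=0$ has a unique root $r=r_\alpha(s)>1$, which is continuous and periodic in $\log s$. Define
$$
r_\alpha^-:=\min_{s>0}r_\alpha(s),\qquad r_\alpha^+:=\max_{s>0}r_\alpha(s).
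$$
These numbers depend only on $\alpha$, $d$ and $q$. In particular, changing the mixture weights cannot move them.

**Corollary 4.2.** *Let $\alpha_0:=\min\mathcal A$, let $\beta\in\mathcal A\setminus\{\alpha_0\}$, and put $r^*:=\min\{r_\alpha^-:\alpha\in\mathcal A,\ \alpha<\beta\}>1$. The following statements about $\mathcal R:=\mathcal R(g_\pi;g,p,v)$ hold uniformly over $g\in\mathcal G_\beta$.*

*(a) If $\max v<r^*\sigma^2$, then $\mathcal R=O(\epsilon_\beta^2)$.*

*In (b)–(d), let $p\equiv1$ and $v\equiv r\sigma^2$.*

*(b) If $r>r^*$ and $r\notin\{r_\alpha^-:\alpha\in\mathcal A\}$, then $\mathcal R\asymp\epsilon_\alpha^2$ along a subsequence, for some $\alpha<\beta$.*

*(c) If $r>r^+_{\alpha_0}$, then $\mathcal R\asymp\epsilon_{\alpha_0}^2$ for all large $n$.*

*(d) If $\mathcal A=\{\alpha_0,\beta\}$ and $r^-_{\alpha_0}<r<r^+_{\alpha_0}$, then $\mathcal R=O(\epsilon_\beta^2)$ along one subsequence and $\mathcal R\asymp\epsilon_{\alpha_0}^2$ along another.*

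*(e) There are $p$ and $v$ with $\int pv=\sigma^2$ for which $\mathcal R\asymp\epsilon_{\alpha_0}^2$ for all large $n$.*

Parts (a) and (b) show that $r^*$ is exactly how far the guarantee of Ma et al. (2025) extends in the noise variance. Part (e) needs no condition on $\alpha_0$. For Gaussian noise, Proposition 3.4 shows that it persists when the pretraining noise level is randomised over a finite set.

Although $r^*>1$, the margin is very small in high dimensions.

**Proposition 4.3.** *Fix $\alpha>0$ and a symmetric density $q$. As $d\to\infty$,*
$$
r_\alpha^-=1+\{1+o(1)\}\,(1-4^{-\alpha})\sqrt{d\log2}\ \,2^{-d/2},
$$
*whereas $\liminf_{d\to\infty} r_\alpha^+>1$.*

In particular, the oscillating regime in Corollary 4.2(d) is non-empty for all large $d$.

## 5 Conclusion

In-context adaptivity is robust to changes in the law of the regression function, but it has only a finite tolerance for additional noise. This holds for every rate-optimal prior on a Besov ball, and for random Besov functions the tolerance can be computed exactly.

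Like the theorems of Ma et al. (2025), our conclusions concern Transformers that are large and well trained relative to $n$. We have not quantified the pretraining accuracy needed in Proposition 2.1, and it may be exponentially small in $n$. A less accurate network could therefore behave differently. We also leave open the rate on the critical boundary, the threshold for multi-index priors, and the behaviour of priors that charge functions much rougher than the hardest test tasks.

## A Notation and standard facts

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2([0,1]^d)$. We put $\|f\|_P^2:=\int f^2p$. Let $V_m$ be the span of the basis functions of level at most $m$, so that $\dim V_m=2^{(m+1)d}$, and let $\Pi_m$ be the orthogonal projection onto $V_m$.

The basis functions are continuous and satisfy $\|\Psi_{\ell,\gamma}\|_\infty\le C2^{\ell d/2}$. For $\ell\ge\ell_0$, each vanishes outside a ball of radius $C2^{-\ell}$ about a point $x_{\ell,\gamma}\in2^{-\ell}\{0,\dots,2^\ell-1\}^d$, and each grid point is used $2^d-1$ times (Giné and Nickl, 2021, Section 4.3). Hence
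$$
\|f-\Pi_mf\|_\infty\le C2^{-m\alpha}\ \text{ for }f\in\mathcal G_\alpha-\mathcal G_\alpha,\qquad \|f\|_\infty^2\le C2^{md}\|f\|^2\ \text{ for }f\in V_m. \tag{2}
$$
For $\epsilon\in(0,1]$, the covering number and the prior mass satisfy
$$
\log\mathcal N(\epsilon,\mathcal G_\alpha,\|\cdot\|_\infty)\le C\epsilon^{-d/\alpha},\qquad \inf_{g\in\mathcal G_\alpha}\pi_\alpha\{h:\|h-g\|_\infty\le\epsilon\}\ge e^{-C\epsilon^{-d/\alpha}}; \tag{3}
$$
see Giné and Nickl (2021, Eq. (4.184)) and Ma et al. (2025, Lemma F.2).

We also use Theorem 1 of Cohen et al. (2013). If $V$ is a finite-dimensional space on which $\|f\|_\infty^2\le K\|f\|_P^2$, then, for a universal $c>0$, with probability at least $1-2\dim(V)e^{-cn/K}$,
$$
\tfrac12n\|f\|_P^2\le\sum_{i=1}^nf(X_i)^2\le2n\|f\|_P^2\qquad\text{for all }f\in V. \tag{4}
$$

In Appendices C and D we take $\sigma=1$, after replacing $(Y,C_0,v)$ by $(Y/\sigma,C_0/\sigma,v/\sigma^2)$.

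## B Proof of Proposition 2.1

Let $P_\pi$ and $P_g$ be the laws of $(X,\mathcal D_n)$ under pretraining and under (1). The first has a positive Lebesgue density, so $L_g:=\mathrm dP_g/\mathrm dP_\pi$ exists. Translation is continuous in $L^1(\mathbb R)$, so $g\mapsto L_g$ is continuous from $\mathcal G_\alpha$ to $L^1(P_\pi)$. By compactness and Dini's theorem, $\sup_g\int(L_g-K)_+\,\mathrm dP_\pi\to0$ as $K\to\infty$. Moreover,
$$
\mathbb E\int(\tilde f-g_\pi)^2\,\mathrm dP_g\le K\mathcal E(\tilde f)+4R^2\int(L_g-K)_+\,\mathrm dP_\pi .
$$
The two risks differ by at most $4R$ times the square root of the left-hand side. Choose first $K$ and then $\epsilon$. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

In this proof, constants, including those implicit in $\asymp$, depend only on $\alpha,d,C_0$ and the basis. The $o(\cdot)$ terms and the meaning of "large $n$" may depend on $\beta,p,r$, but are uniform in $\pi$ and $g$. Fix $g\in\mathcal G_\beta$ and put $K:=(np_0/r)^\omega$, so that $n\rho^2=rK$. For a function $f$, write $\mathbf f:=(f(X_i))_{i=1}^n$.

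*Step 1: the design.* Choose $m$ with $2^{md}\asymp n^{(1+\omega)/2}$, and let $\Omega$ be the event (4) for $V=V_m$. By (2), $\mathbb P(\Omega)\to1$. Since $2^{-2m\alpha}=o(\rho^2)$, it also follows from (2) that, on $\Omega$,
$$
|\mathbf f|^2\le8n\|f\|_P^2+o(n\rho^2)\qquad\text{for all }f\in\mathcal G_\alpha-\mathcal G_\alpha . \tag{5}
$$
This applies to the error of $g_\pi(\cdot,\mathcal D_n)$, because $\mathcal G_\alpha$ is closed and convex.

Given the design, define the convex function
$$
\Lambda(y):=\log\int\exp\bigl\{y^\top(\mathbf h-\mathbf g)-\tfrac12|\mathbf h-\mathbf g|^2\bigr\}\,\mathrm d\pi(h),\qquad y\in\mathbb R^n .
$$
Its gradient and Hessian are bounded. They are the posterior mean and covariance of $\mathbf h-\mathbf g$ when the responses are $\mathbf g+y$.

Let $\zeta\sim N(0,I_n)$ be independent of the design, and let $I:=\{i:X_i\in Q\}$. Obtain $e$ from $\zeta$ by multiplying the coordinates in $I$ by $\sqrt r$. Then $\zeta$ and $e$ are the noise vectors in the two environments.

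*Step 2: extra noise dominates a hard signal.* Let $\ell$ be the smallest level at which $\tau:=t_{\alpha,\ell}/2$ satisfies $4\tau^2np_0\le r-1$. For large $n$, we have $\tau^2np_0\asymp r$, $2^{\ell d}\asymp K$, $\ell\le m$ and $t_{\beta,\ell}\le\tau$. Let $\Gamma$ index the wavelets of level $\ell$ supported in $Q$, so that $|\Gamma|\asymp K$. Take independent standard normal variables $(N_\gamma)$, independent of everything else, and put
$$
u:=\tau\sum_{\gamma\in\Gamma}\operatorname{sgn}(N_\gamma)\Psi_{\ell,\gamma},\qquad w:=\frac{\tau}{\mathbb E|N|}\sum_{\gamma\in\Gamma}N_\gamma\Psi_{\ell,\gamma}.
$$
Then $g+tu\in\mathcal G_\alpha$ for $t\in[0,1]$. On $\Omega$, we have $|\mathbf u|^2\asymp np_0\tau^2|\Gamma|\asymp n\rho^2$.

Condition on a design in $\Omega$. The Gaussian vector $\mathbf w$ vanishes outside $I$. By (4) and $(\mathbb E|N|)^2\ge1/2$, its covariance has operator norm at most $4\tau^2np_0\le r-1$. Hence $e$ has the law of $\zeta+\mathbf w+w'$ for some independent centred Gaussian vector $w'$. The conditional mean of $\mathbf w+w'$, given $\zeta$ and the signs, is $\mathbf u$. Jensen's inequality gives
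$$
\mathbb E\{\Lambda(e)\mathbb 1_\Omega\}\ge\mathbb E\{\Lambda(\zeta+\mathbf u)\mathbb 1_\Omega\}. \tag{6}
$$

*Step 3: learning the hard signal increases $\Lambda$.* Write $z_t:=\nabla\Lambda(\zeta+t\mathbf u)-t\mathbf u$. Then
$$
\Lambda(\zeta+\mathbf u)-\Lambda(\zeta)=\tfrac12|\mathbf u|^2+\int_0^1\mathbf u^\top z_t\,\mathrm dt\ge\tfrac14|\mathbf u|^2-\int_0^1|z_t|^2\,\mathrm dt .
$$
The vector $z_t$ is the error of $g_\pi$ at the design points on the task $g+tu$, under the pretraining noise. The hypothesis and (5) give $\mathbb E(|z_t|^2\mathbb 1_\Omega)\le\{8c+o(1)\}n\rho^2$. If $c$ is small enough, then (6) yields a constant $c_1>0$ such that
$$
\mathbb E\bigl[\{\Lambda(e)-\Lambda(\zeta)\}\mathbb 1_\Omega\bigr]\ge c_1n\rho^2. \tag{7}
$$

*Step 4: the increase forces a large error.* By convexity,
$$
\Lambda(e)-\Lambda(\zeta)\le(\sqrt r-1)\,\zeta_I^\top\nabla_I\Lambda(e). \tag{8}
$$
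For an integer $J\ge0$, let $H$ be the orthogonal projection of $\mathbb R^I$ onto $\{\mathbf f_I:f\in V_{\ell+J}\}$, and let $H^\perp$ be the complementary projection. Conditionally on the design, Gaussian integration by parts and (2) give
$$
\begin{aligned}
\mathbb E\{\zeta_I^\top H^\perp\nabla_I\Lambda(e)\}
&=\sqrt r\;\mathbb E\operatorname{tr}\{H^\perp\nabla^2_{II}\Lambda(e)\}\\
&\le\sqrt r\sup_{h\in\mathcal G_\alpha}|H^\perp(\mathbf h-\mathbf g)_I|^2
\le C\sqrt r\,|I|\,2^{-2(\ell+J)\alpha}.
\end{aligned}
$$
Here $\mathbb E|I|\le np_0$ and $np_02^{-2\ell\alpha}\asymp n\rho^2$. The rank of $H$ is at most $C2^{Jd}K$. Combining (7), (8) and the Cauchy–Schwarz inequality, we obtain
$$
c_1n\rho^2\le Cr4^{-J\alpha}n\rho^2+\bigl(C2^{Jd}rK\bigr)^{1/2}\bigl[\mathbb E\{|\nabla\Lambda(e)|^2\mathbb 1_\Omega\}\bigr]^{1/2}.
$$
Take the smallest $J$ for which the first term on the right is at most $c_1n\rho^2/2$. Then $2^{Jd}\le Cr^{d/(2\alpha)}$. Since $rK=n\rho^2$,
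$$
\mathbb E\{|\nabla\Lambda(e)|^2\mathbb 1_\Omega\}\ge c_2r^{-d/(2\alpha)}n\rho^2 .
$$
By (5), the left-hand side is at most $8n\mathcal R(g_\pi;g,p,v_r)+o(n\rho^2)$. Decreasing $c$ if necessary completes the proof. ∎

### C.2 Proof of Corollary 3.2

For (a), apply Theorem 3.1 with $Q=[0,1]^d$ and $p_0=1$.

For (b), take $Q=Q_0$, $p_0=\delta/r$, $p=2-p_0$ outside $Q_0$, and $v=v_r$. Then $\rho^2=\delta^\omega r^{1-2\omega}\epsilon_\alpha^2$. Since $\alpha>d/2$ means $\omega<1/2$, we can choose $r\ge2$ with $c\delta^\omega r^{1-2\omega}>A$. Theorem 3.1 then gives the collapse. Finally, $\int pv=1+p_0(r-1)/2\le1+\delta$, and the Kullback–Leibler divergence is $p_0(r-1-\log r)/4\le\delta$. ∎

### C.3 Proof of Proposition 3.3

For $a\in\{\alpha,\beta\}$, let $\delta_a:=(r/n)^{a/(2a+d)}$. By (3), $\mathcal G_a$ has a $\delta_a$-net $\mathcal N_a\subseteq\mathcal G_a$ in the uniform norm with $\log|\mathcal N_a|\le C_1n\delta_a^2/r$. Put $\mathrm{pen}(h):=4C_1n\delta_a^2$ for $h\in\mathcal N_a$. Let $\pi$ have weights proportional to $e^{-\mathrm{pen}(h)}$ on the disjoint union of the two nets. With $t:=1/(2r)$,
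$$
\sum_he^{-\mathrm{pen}(h)/2}\le\sum_he^{-t\,\mathrm{pen}(h)/2}\le2 .
$$

Let $L(h):=\frac12\sum_i\{(Y_i-g(X_i))^2-(Y_i-h(X_i))^2\}$. Since $v\le r$ and $h-g$ is uniformly bounded, there is $c_1>0$, independent of $n,r,p,v$, such that
$$
\mathbb Ee^{tL(h)}\le\bigl\{\mathbb Ee^{-t(h-g)^2(X)/4}\bigr\}^n\le e^{-tc_1n\|h-g\|_P^2}.
$$
Therefore $U:=\max_h\{L(h)+c_1n\|h-g\|_P^2-\mathrm{pen}(h)/2\}$ satisfies $\mathbb Ee^{tU}\le2$, and so $\mathbb EU\le2r\log2$.

Put $Z:=\sum_he^{L(h)-\mathrm{pen}(h)}$. The posterior expectation of $e^{c_1n\|h-g\|_P^2}$ is at most $2e^U/Z$. By Jensen's inequality,
$$
c_1n\,\mathcal R(g_\pi;g,p,v)\le\log2+\mathbb EU-\mathbb E\log Z .
$$
If $g\in\mathcal G_a$, then keeping only the nearest point of $\mathcal N_a$ in $Z$ gives $-\mathbb E\log Z\le(4C_1+1/2)n\delta_a^2$. Since $r\le n\delta_a^2$, the result follows. ∎

### C.4 Proof of Proposition 3.4

Put $\bar v:=\int pv$. Up to an additive constant, the average log-likelihood and its expectation are
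$$
M_n(h,s):=-\log s-\frac1{2ns^2}\sum_i\{Y_i-h(X_i)\}^2,\qquad M(h,s):=-\log s-\frac{\bar v+\|h-g\|_P^2}{2s^2}.
$$
When $\bar v=1$, the unique maximiser of $M(g,\cdot)$ is $s=1$. So there are $\delta_0,\eta>0$ such that $|\bar v-1|\le\delta_0$ implies $M(h,s)\le M(g,1)-4\eta$ for all $h$ and all $s\in\Sigma\setminus\{1\}$.

On the other hand, $M(h,1)\ge M(g,1)-\eta$ when $\|h-g\|_\infty^2\le2\eta$. By compactness and full support, this ball has $\pi^{(1)}$-mass bounded below uniformly in $g$.

Apply Bernstein's inequality on a fixed finite net of $\mathcal G_\alpha$. Apply it also to $n^{-1}\sum_i|Y_i|$, which controls the discretisation error. This gives $\sup_{h,s}|M_n-M|\le\eta$ with probability at least $1-Ce^{-c'n}$, uniformly in $g$. On that event, the posterior probability of $s\ne1$ is at most $Ce^{-\eta n}$. Conditionally on $s=1$, the posterior mean is $g_{\pi^{(1)}}$. All regression functions are uniformly bounded, so the claim follows. ∎

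## D Proofs for Section 4

Constants may now depend on the environment, so $\|\cdot\|$ and $\|\cdot\|_P$ are equivalent. All estimates are uniform in the true function $g$.

### D.1 The functions $\psi$ and $F_\alpha$

For $|b|\le1$, let $\psi(s,r;b)$ be defined like $\psi(s,r)$, with $u-b$ in place of $u$ in the exponent. This function is continuous by dominated convergence.

**Lemma D.1.** *For $r$ in a bounded set and $|b|\le1$,*
$$
|\psi(s,r;b)|\le C\min\{s,\log(2+s)\}. \tag{9}
$$
*The function $F_\alpha$ is continuous and satisfies $F_\alpha(2^{2\alpha+d}s,r)=F_\alpha(s,r)$. It is strictly increasing in $r$, negative at $r=1$, and tends to infinity as $r\to\infty$.*

*Proof.* Jensen's inequality, applied to $u$ and to $N$ respectively, gives $-2s\le\psi\le2rs$. The exponent is at most $rN^2/2$, so $\psi\le r/2$. For $s\ge1$, restricting to $|u-b|\le s^{-1/2}$ before applying Jensen's inequality gives $\psi\ge-\frac12\log s-C$. This proves (9). The series defining $F_\alpha$ therefore converges locally uniformly, and periodicity follows by shifting $\ell$.

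Let $\Lambda_s(y):=\log\int e^{yu-su^2/2}q(u)\,\mathrm du$. Its second derivative is the variance of a non-degenerate distribution on $[-1,1]$. Gaussian integration by parts gives
$$
\partial_r\psi(s,r)=\tfrac s2\,\mathbb E\Lambda_s''(\sqrt{rs}\,N)\in(0,s/2]. \tag{10}
$$
Also, $\Lambda_s$ is bounded below and tends to infinity as $|y|\to\infty$, so $\psi(s,r)\to\infty$ as $r\to\infty$. Finally, at $r=1$ the integral inside the logarithm is non-constant with mean one, so $\psi(s,1)<0$. Summing over $\ell$ gives the remaining claims. ∎

### D.2 Localisation

Fix $g\in\mathcal G_\alpha$, and write $\mathcal F:=\mathcal G_\alpha-g$, $\epsilon:=\epsilon_\alpha$ and $k:=k_\alpha$. Let $A_1,\dots,A_n$ be independent copies of a random function $A$ on $\mathcal F$. Assume that, for some $t_0\in(0,1]$ and all $f,f'\in\mathcal F$:

- (M1) $\mathbb Ee^{t_0A(f)}\le\exp(-c\|f\|_P^2+C\epsilon^2)$;
- (M2) $\mathbb Ee^{A(f)-A(f')}\le\exp\{C\epsilon(\|f'\|_P+\epsilon)\}$ whenever $\|f-f'\|_\infty\le\epsilon$;
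- (M3) $\mathbb Ee^{\pm A(f)}\le1+C\|f\|_P^2$.

The main example is the Gaussian log-likelihood ratio of $g+f$ against $g$, evaluated under (1):
$$
A(f)=\varepsilon f(X)-\tfrac12f(X)^2,\qquad \varepsilon:=\sqrt{v(X)}\,\xi . \tag{11}
$$
To check the conditions, choose $\bar\sigma\ge1$ with $\mathbb E(e^{\lambda\varepsilon}\mid X)\le e^{\bar\sigma^2\lambda^2/2}$ for all $\lambda$, and take $t_0=1/(2\bar\sigma^2)$. Given $X$, the three expectations are at most
$$
e^{-t_0f(X)^2/4},\qquad e^{\bar\sigma^2\epsilon^2/2+\epsilon|f'(X)|},\qquad e^{\bar\sigma^2f(X)^2},
$$
respectively. Since $\mathcal F$ is uniformly bounded, (M1)–(M3) follow.

**Lemma D.2.** *Let $\nu$ be a distribution on $\mathcal F$ with $\nu\{\|f\|_\infty\le\epsilon\}\ge e^{-Ck}$, and put $Z(E):=\int_Ee^{\sum_iA_i(f)}\,\mathrm d\nu(f)$. There are $M\ge1$, $C'>0$ and $t\in(0,1)$ such that $B:=\{f\in\mathcal F:\|f\|_P\le M\epsilon\}$ satisfies*
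$$
\mathbb E\{Z(B)^{\pm1}\}\le e^{C'k},\qquad\mathbb E\bigl[\{Z(B^c)/Z(B)\}^t\bigr]\le e^{-k}.
$$
*In particular, with probability at least $1-3e^{-k/2}$,*
$$
|\log Z(B)|\le(C'+1)k\qquad\text{and}\qquad Z(B^c)\le e^{-k/2}Z(B). \tag{12}
$$

*Proof.* The bound on $\mathbb EZ(B)$ follows from (M3). With $B_0:=\{\|f\|_\infty\le\epsilon\}\subseteq B$, Jensen's inequality gives
$$
Z(B)^{-1}\le\nu(B_0)^{-2}\int_{B_0}e^{-\sum_iA_i}\,\mathrm d\nu .
$$
Hence $\mathbb EZ(B)^{-1}\le e^{C_1k}$, where $C_1$ does not depend on $M$.

By (3), we can partition $B^c$ into at most $e^{Ck}$ sets $B_j$, each within uniform distance $\epsilon$ of some $f_j\in B^c$. The Cauchy–Schwarz and Jensen inequalities, followed by (M1) and (M2), give
$$
\mathbb EZ(B_j)^{t_0/2}\le\Bigl\{\mathbb Ee^{t_0\sum_iA_i(f_j)}\Bigr\}^{1/2}\Bigl\{\mathbb E\int_{B_j}e^{\sum_i(A_i(f)-A_i(f_j))}\,\mathrm d\nu\Bigr\}^{t_0/2}\le e^{-cM^2k/4}
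$$
for large $M$. By subadditivity, $\mathbb EZ(B^c)^{t_0/2}\le e^{Ck-cM^2k/4}$. Take $t=t_0/4$, apply the Cauchy–Schwarz inequality once more, and increase $M$. Markov's inequality then gives (12). ∎

**Remark.** For (11) with $v\equiv1$ and Gaussian noise, none of these constants depends on $p$. By (3) and (12), every prior on $\mathcal G_\alpha$ that dominates a fixed positive multiple of $\pi_\alpha$ is therefore $M^2$-optimal for every design.

### D.3 The marginal likelihood of a rough component

**Proposition D.3.** *Let $\alpha<\beta$ and $g\in\mathcal G_\beta$. Let $\nu$ be the law of $h-g$ for $h\sim\pi_\alpha$, let $A$ be given by (11), and let $B$ be as in Lemma D.2 with $M$ a sufficiently large constant. For each $\eta>0$ there is $c>0$ such that, for large $n$,*
$$
\mathbb P\bigl\{|\log Z(B)-s_n^{\omega_\alpha}\Delta_\alpha(n)|>\eta k\bigr\}\le2e^{-ck}.
$$

*Proof.* *Step 1: concentration.* Let $Z^{(i)}(B)$ be $Z(B)$ with $A_i$ omitted, and let $\langle\cdot\rangle_i$ denote expectation under the corresponding normalised measure on $B$. Put
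$$
D_i:=\log Z(B)-\log Z^{(i)}(B)=\log\langle e^{A_i}\rangle_i,\qquad U_i:=\mathbb E_iD_i,
$$
where $\mathbb E_i$ conditions on $A_1,\dots,A_i$. The Doob martingale of $\log Z(B)$ has increments $U_i-\mathbb E_{i-1}U_i$.

The function $\chi(x):=e^x+e^{-x}-2$ is convex, and $\chi(D_i)\le\langle\chi(A_i)\rangle_i$ by Jensen's inequality. Thus (M3) gives $\mathbb E_{i-1}\chi(U_i)\le C\epsilon^2$. Since $e^{\lambda x}\le1+\lambda x+\lambda^2\chi(x)$ for $|\lambda|\le1$, it follows that
$$
\mathbb E\exp\bigl[\lambda\{\log Z(B)-\mathbb E\log Z(B)\}\bigr]\le e^{C\lambda^2k}\qquad\text{for }|\lambda|\le1 .
$$
By the Chernoff bound, it remains to prove that $\mathbb E\log Z(B)=s_n^{\omega_\alpha}\Delta_\alpha(n)+o(k)$.

*Step 2: a Gaussian comparison model.* Choose levels with $2^{\ell_1d}\asymp\sqrt k$ and $2^{\ell_2d}\asymp n$. For $\varphi\in\{p,pv\}$, define a symmetric operator $K_\varphi$ by
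$$
K_\varphi f:=\Pi_{\ell_1}(\varphi f)\ \text{ on }V_{\ell_1},\qquad K_\varphi\Psi_{\ell,\gamma}:=\varphi(x_{\ell,\gamma})\Psi_{\ell,\gamma}\ \text{ for }\ell_1<\ell\le\ell_2,\qquad K_\varphi:=0\ \text{ on }V_{\ell_2}^\perp .
$$
Its eigenvalues on $V_{\ell_2}$ lie in $[\min\varphi,\max\varphi]$. We claim that
$$
\sup_{f,f'\in B}|(f,\varphi f')-(f,K_\varphi f')|=o(\epsilon^2). \tag{13}
$$
By (2), $\|f-\Pi_{\ell_2}f\|=o(\epsilon)$ uniformly on $\mathcal F$, so we may replace $f$ and $f'$ by their projections onto $V_{\ell_2}$. The symmetric bilinear form in (13) vanishes on $V_{\ell_1}\times V_{\ell_1}$. Let $f_\ell$ be the component of $f$ at a level $\ell\in(\ell_1,\ell_2]$. The Lipschitz property of $\varphi$ and the bounded overlap of the supports give $\|\varphi f_\ell-K_\varphi f_\ell\|\le C2^{-\ell}\|f\|$. The remaining terms therefore sum to $O(2^{-\ell_1}\epsilon^2)$, which proves (13).

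For a standard Gaussian element $\zeta$ of $V_{\ell_2}$, define
$$
A'(f):=(K_{pv}^{1/2}\zeta,f)-\tfrac12(f,K_pf).
$$
The Gaussian moment generating function, the eigenvalue bounds and $\|f-\Pi_{\ell_2}f\|=o(\epsilon)$ show that $A'$ satisfies (M1)–(M3). Define $Z'$ from independent copies of $A'$, and take $M$ large enough for Lemma D.2 to apply to both $A$ and $A'$.

*Step 3: Lindeberg replacement.* Let $\langle\cdot\rangle$ be expectation under any probability measure on $B$. Taylor expansion of $\lambda\mapsto\log\langle e^{\lambda A}\rangle$ gives
$$
\Bigl|\log\langle e^A\rangle-\langle A\rangle-\tfrac12\bigl(\langle A^2\rangle-\langle A\rangle^2\bigr)\Bigr|\le C\langle|A|^3e^{2|A|}\rangle . \tag{14}
$$
Indeed, for $\lambda\in[0,1]$ the third derivative is a third central moment under the tilted measure. Its absolute value is at most $8\langle|A|^3e^{|A|}\rangle\langle e^{|A|}\rangle$. This is at most $8\langle|A|^3e^{2|A|}\rangle$, because both integrands increase with $|A|$.

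Since $\mathcal G_\alpha-\mathcal G_\alpha$ is a compact set of continuous functions, $\sup_{f\in B}\|f\|_\infty\to0$. For (11), the expectation of the right-hand side of (14) is therefore at most $C\sup_{f\in B}\|f\|_\infty\|f\|_P^2=o(\epsilon^2)$. For $A'$ it is $O(\epsilon^3)$. Moreover, uniformly over $f,f'\in B$,
$$
\mathbb EA(f)=-\tfrac12(f,pf),\qquad\mathbb E\{A(f)A(f')\}=(f,pvf')+o(\epsilon^2).
$$
By (13), the corresponding moments of $A'$ agree with these up to $o(\epsilon^2)$.

Replace the $A_i$ by copies of $A'$ one at a time. At each step, apply (14) to the measure formed from the other $n-1$ terms, which is independent of the term being replaced. This yields
$$
\mathbb E\log Z(B)=\mathbb E\log Z'(B)+o(k)=\mathbb E\log Z'(\mathcal F)+o(k).
$$
The last equality uses Lemma D.2 and $\log(1+x)\le x^t/t$.

*Step 4: evaluation.* The integral $Z'(\mathcal F)$ factorises into a block for $V_{\ell_1}$ and one scalar factor for each coefficient at the levels $\ell_1<\ell\le\ell_2$. Put $b_{\ell,\gamma}^\circ:=(g,\Psi_{\ell,\gamma})/t_{\alpha,\ell}\in[-1,1]$.

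The logarithm of the block is at most the maximum of its quadratic exponent, whose expectation is $O(\dim V_{\ell_1})=O(\sqrt k)$. For a lower bound, restrict each multiplier in the block to lie within $1/n$ of $b^\circ_{\ell,\gamma}$. Jensen's inequality shows that the expected logarithm is at least $-C\sqrt k\log n$. Hence
$$
\mathbb E\log Z'(\mathcal F)=\sum_{\ell_1<\ell\le\ell_2}\sum_\gamma\psi\bigl(2^{-\ell(2\alpha+d)}s_np(x_{\ell,\gamma}),\,v(x_{\ell,\gamma});\,b^\circ_{\ell,\gamma}\bigr)+o(k). \tag{15}
$$

Choose $\ell_*$ with $2^{\ell_*d}\asymp k$, and fix $J\ge1$. By (9), the levels with $|\ell-\ell_*|>J$ contribute at most $C(4^{-\alpha J}+J2^{-Jd})k$ in absolute value. This holds both for (15) and for the series defining $s_n^{\omega_\alpha}\Delta_\alpha(n)$.

On the remaining levels, the arguments of $\psi$ lie in a compact set, and $|b^\circ_{\ell,\gamma}|\le2^{-\ell(\beta-\alpha)}\to0$. By uniform continuity, the sum over $\gamma$ is a Riemann sum equal to
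$$
(2^d-1)2^{\ell d}\Bigl\{\int\psi\bigl(2^{-\ell(2\alpha+d)}s_np(x),v(x)\bigr)\,\mathrm dx+o(1)\Bigr\}.
$$
Let $n\to\infty$ and then $J\to\infty$. ∎

### D.4 Proof of Theorem 4.1

Merge the components of $\pi$ with $\alpha\ge\beta$ into a single prior on $\mathcal G_\beta$, indexed by $\beta$. By (3), Lemma D.2 applies to this prior and to each $\pi_\alpha$ with $\alpha<\beta$. Write $Z_\alpha$ for the total integral $Z(\mathcal F)$ of component $\alpha$. Its posterior weight is proportional to $Z_\alpha$ times its prior weight.

By (12) and Proposition D.3, the following hold for large $n$, with probability at least $1-Ce^{-ck_\beta}$:

- $|\log Z_\alpha|\le Ck_\alpha$ for every $\alpha\le\beta$;
- $\log Z_\alpha\le-ck_\alpha$ for every $\alpha<a$;
- in case (b), $\log Z_a\ge ck_a$.

We have $k_{\alpha'}=o(k_\alpha)$ whenever $\alpha'>\alpha$. In both cases, therefore, component $a$ has posterior weight at least $1-Ce^{-ck_\beta}$.

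From now on, $B,Z,\nu,\epsilon$ and $k$ refer to component $a$, and $\langle\cdot\rangle$ is its posterior expectation restricted to $B$. By (12), with probability at least $1-Ce^{-ck_\beta}$,
$$
\|g_\pi(\cdot,\mathcal D_n)-g-\langle f\rangle\|_\infty\le Ce^{-ck_\beta}. \tag{16}
$$
Since $\|\langle f\rangle\|_P\le M\epsilon$ and all functions are uniformly bounded, both upper bounds follow.

It remains to prove the lower bound in (b). With probability tending to one, $\log Z(B)\ge c_1k$ for some $c_1>0$. The difference $\langle\sum_iA_i\rangle-\log Z(B)$ is a Kullback–Leibler divergence, so it is non-negative. On this event,
$$
\sum_i\varepsilon_i\langle f\rangle(X_i)\ge\Bigl\langle\sum_iA_i\Bigr\rangle\ge c_1k. \tag{17}
$$

We next show that high resolution levels account for at most half of this correlation. Choose $\ell_*$ with $2^{\ell_*d}\asymp k$. For a fixed integer $J\ge0$, put $m:=\ell_*+J$ and
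$$
T(f):=\sum_i\varepsilon_i(f-\Pi_mf)(X_i).
$$
By (2), $2^{aJ}\|f-\Pi_mf\|_\infty\le C\epsilon$, with $C$ independent of $J$. Sub-Gaussianity therefore gives
$$
\mathbb E\int_B\exp\Bigl\{\sum_iA_i(f)+2^{aJ}T(f)\Bigr\}\,\mathrm d\nu(f)\le e^{C_2k},
$$
with $C_2$ independent of $J$. Use Markov's inequality, the bound $Z(B)\ge1$ and Jensen's inequality. With probability tending to one,
$$
2^{aJ}\langle T\rangle\le\log\langle e^{2^{aJ}T}\rangle\le(C_2+1)k .
$$

Fix $J$ with $(C_2+1)2^{-aJ}\le c_1/2$. Then (17) implies
$$
\tfrac12c_1k\le\sum_i\varepsilon_i\,\Pi_m\langle f\rangle(X_i)\le|W|\,\|\langle f\rangle\|,\qquad W:=\Bigl(\sum_i\varepsilon_i\Psi_{\ell,\gamma}(X_i)\Bigr)_{\ell\le m,\,\gamma}.
$$
We have $\mathbb E|W|^2\le Cn\dim V_m\le Cnk$. Hence $\|\langle f\rangle\|^2\ge ck/n=c\epsilon_a^2$ with probability at least $1/2$, for large $n$. Together with (16), this proves the lower bound. ∎

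### D.5 Proof of Corollary 4.2

By Lemma D.1, $\max_sF_\alpha(s,r)<0$ for $r<r_\alpha^-$, and $\min_sF_\alpha(s,r)>0$ for $r>r_\alpha^+$. Parts (a) and (c) follow from monotonicity in $r$ and Theorem 4.1.

When $p\equiv1$ and $v\equiv r$, we have $\Delta_\alpha(n)=F_\alpha(s_n,r)$. For any $s>0$, this converges to $F_\alpha(s,r)$ along $n=\lceil2^{j(2\alpha+d)}s/C_0^2\rceil$, $j\to\infty$. For (b), let $a$ be the smallest index with $r_a^-<r$, and choose $s$ with $F_a(s,r)>0$. Every $\alpha<a$ has $r<r_\alpha^-$, so Theorem 4.1(b) applies along this subsequence. For (d), the function $F_{\alpha_0}(\cdot,r)$ takes both signs, so each part of Theorem 4.1 applies along a subsequence.

For (e), write $\omega:=\omega_{\alpha_0}$, fix $r_0>r_{\alpha_0}^+$ and put $p_0:=1/(2r_0)$. Let $\varphi:[0,1]^d\to[0,1]$ be Lipschitz, vanish outside a cube of volume $\upsilon$, and equal one on a smaller cube. Let $p_1$ be a Lipschitz density supported in the smaller cube, and set
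$$
p:=p_0+(1-p_0)p_1,\qquad v:=r_0(1-\varphi)+\theta\varphi .
$$
Then $\int pv\le1/2$ at $\theta=0$ and $\int pv\ge1$ at $\theta=1$. So $\int pv=1$ for some $\theta\in(0,1]$.

We have $F_{\alpha_0}(\cdot,r_0)\ge c$, and $F_{\alpha_0}(\cdot,r)\ge F_{\alpha_0}(\cdot,0)\ge-C$ for all $r\geq0$. These constants do not depend on $\upsilon$. By Hölder's inequality, the integral of $p^\omega$ over the larger cube is at most $\upsilon^{1-\omega}$. Therefore, for all $n$,
$$
\Delta_{\alpha_0}(n)\ge c\,p_0^\omega(1-\upsilon)-C\upsilon^{1-\omega}.
$$
This is positive for small $\upsilon$, and Theorem 4.1(b) applies. ∎

### D.6 Proof of Proposition 4.3

Put $m:=2^d$, $\theta:=4^{-\alpha}$ and $V:=\int u^2q(u)\,\mathrm du$, and write $r=1+\delta$ with $\delta\in[0,1]$. Implicit constants depend only on $\alpha$ and $q$. We first record that
$$
\psi(s,1+\delta)=\begin{cases}\frac12\delta Vs-\frac14V^2s^2+O(\delta s^2+s^3)&\text{for }s\le1,\\[2pt]-\frac12\log s+O(1)&\text{for }s\ge1.\end{cases} \tag{18}
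$$
For the first case, $\psi(s,1)$ is a smooth even function of $\sqrt s$. At $r=1$, the integral inside the logarithm has mean one and expansion $1+\frac12Vs(N^2-1)+\cdots$. Hence $\psi(s,1)=-V^2s^2/4+O(s^3)$. The dependence on $\delta$ follows from (10), because symmetry gives $\Lambda_s''(y)=V+O(s+y^2)$. For the second case, the lower bound was shown in Lemma D.1. The upper bound follows by bounding $q$ by a constant and integrating over $\mathbb R$.

The sign of $F_\alpha(s,1+\delta)$ is that of
$$
T(s):=\sum_{\ell\in\mathbb Z}m^\ell\,\psi\bigl(s(\theta/m)^\ell,1+\delta\bigr).
$$
By periodicity, it suffices to consider $s\in[m^{-3/4},m^{1/4}/\theta]$. Applying (18) to the terms with $\ell\ne0$ gives
$$
T(s)=\psi(s,1+\delta)+\frac{\theta\,\delta Vs}{2(1-\theta)}-\frac{\log(sm)}{2m}+O\Bigl(\frac{1+s^2}m\Bigr). \tag{19}
$$
For $s\le1$, this becomes
$$
T(s)=\frac{\delta Vs}{2(1-\theta)}-\frac{V^2s^2}4\{1+O(\delta+s)\}-\frac{\log(sm)}{2m}+O\Bigl(\frac1m\Bigr). \tag{20}
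$$

Now take $\delta=b(1-\theta)\sqrt{(\log m)/m}$ with $b>0$ fixed. If $b>1$, then setting $Vs=\delta/(1-\theta)$ in (20) gives
$$
T(s)=\{b^2-1+o(1)\}\frac{\log m}{4m}>0.
$$
Thus $r_\alpha^-<1+\delta$ for large $d$.

If $b<1$, choose a sufficiently small constant $s_0>0$ and consider three ranges.

- For $s\le m^{-1/2}$, the first term in (20) is $O(\sqrt{\log m}/m)$ and the second is negative. The third is at most $-(\log m)/(8m)$.
- For $m^{-1/2}\le s\le s_0$, the first two terms in (20) sum to at most $b^2\{1+O(\delta+s_0)\}(\log m)/(4m)$. The third is at most $-(\log m)/(4m)$.
- For $s\ge s_0$, we have $\sup_{s\ge s_0}\psi(s,1)<0$ by continuity, negativity and (18). By (10), $\psi(s,1+\delta)\le\psi(s,1)+\delta s/2$. The term $\delta s$ and all other terms in (19) tend to zero uniformly.

In each range $T(s)<0$ for large $d$, so $r_\alpha^->1+\delta$. This proves the first claim.

Finally, (19) and (10) give $T(1)\le\psi(1,1)+C\delta+o(1)$. For a small fixed $\delta>0$, this is negative for all large $d$. Hence $r_\alpha^+\ge r_\alpha(1)>1+\delta$ for all large $d$. ∎
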